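# On the limit points of minimization methods based on pointwise approximations

Claude

*Autonomous unpublished manuscript*

**Abstract** A possibly discontinuous function $f$ may be minimized by computing, with prescribed tolerances that tend to zero, approximate KKT points of smooth functions that converge to $f$ pointwise. We determine the sets on which these points can accumulate. Suppose that $f$ is upper semicontinuous, that the approximations lie above $f$, and that the feasible set satisfies the Mangasarian–Fromovitz condition and has dimension at least three. Then the possible limit sets are exactly the closed feasible sets that meet the closure of every bounded component of every strict sublevel set. In particular, a continuous semialgebraic problem of this kind has approximations for which all the limit points are local minimizers. The characterization is false in dimension two. For unconstrained problems in two or more variables, with approximations that need not lie above $f$, the limit sets are characterized for every function of Baire class one. If $f$ is continuous or semialgebraic, every closed set occurs. These are existence results, and no claim of efficiency is made.

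**Keywords** Discontinuous functions · Pointwise approximations · Smoothing · Stopping criteria · Baire class one

## 1 Introduction

Fixed charges, tariffs, and switching rules lead to optimization problems with discontinuous objective functions. A common remedy is to replace the objective function with smooth approximations [14,17]. We consider the problem

$$\text{Minimize } f(x) \text{ subject to } x\in\Omega=\{x\in\mathbb R^n \mid h(x)=0,\ g(x)\le 0\}, \tag{1}$$

where $f:\mathbb R^n\to\mathbb R$, $h:\mathbb R^n\to\mathbb R^m$, and $g:\mathbb R^n\to\mathbb R^p$.

Birgin, Krejić, and Martínez [3] proposed computing approximate KKT points of smooth functions $f_k$ that converge to $f$ only pointwise. They asked what such points say about the original problem. They proved that, if $f_k\ge f$, their stopping test can be passed arbitrarily close to every local minimizer. This leaves open which other points the method must admit, and what remains true without the inequality $f_k\ge f$.

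The existing theory of smoothing rests on other types of convergence. For Lipschitz functions and locally uniform approximations, gradient consistency gives Clarke stationary limit points [6], and the limits of the gradients are studied in [7]. Definable families that converge locally uniformly are treated in [16]. Mollifiers and epi-convergent approximations are treated in [5,9]. Locally uniform approximations always have stationary points near a strict unconstrained local maximizer. In Hilbert manifolds of infinite dimension, by contrast, all critical points can be removed [2].

Convergence at every point allows large errors on thin sets, but Baire's theorem restricts where those sets can lie. We determine the effect of these two facts on the set $L$ where the approximate KKT points accumulate, for any prescribed tolerances $\varepsilon_k\to0$.

1. Let $f$ be upper semicontinuous, let $\Omega$ satisfy the Mangasarian–Fromovitz condition, and let $n-m\ge3$. For approximations with $f_k\ge f$, the only restriction on the closed set $L\subseteq\Omega$ is that it meets the closure of every bounded component of every strict sublevel set (Theorem 3.1). Thus, if $f$ is also continuous and has finitely many local minimizers, a first-order test can select exactly those points. The characterization fails in dimension two.
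2. Let $\Omega=\mathbb R^n$ with $n\ge2$, and let $f$ be of Baire class one. Without $f_k\ge f$, the only restriction is that $L$ contains an explicit closed set $E(f)$, which may be nonempty (Theorem 4.1).
3. In the latter setting, a continuous or semialgebraic $f$ is even a pointwise limit of smooth functions with $\|\nabla f_k\|\ge1$ everywhere (Theorem 4.2). For these functions, the result of [3] fails at every local minimizer if $f_k\ge f$ is dropped.

The classes of functions in the first two items are the largest ones for which the respective approximations exist.

Two classical ideas are used. Moving critical points away by diffeomorphisms is the usual way of constructing functions without critical points on open manifolds [10]. The combination of Baire's theorem, the maximum principle, compact sets with connected complement, and moving thin strips comes from the study of pointwise limits of complex polynomials [8,13].

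In Sect. 2 we define the algorithm and its limit set. Approximations from above are studied in Sect. 3 and arbitrary approximations in Sect. 4. Section 5 contains two examples, and Sect. 6 states conclusions.

**Notation** $\|\cdot\|$ is the Euclidean norm, $\mathbb B(y,r)$ is an open ball, and $\operatorname{dist}(x,\emptyset)=\infty$. The oscillation of a function on a set is its supremum minus its infimum. "Component" means connected component.

## 2 Algorithm and limit sets

The assumptions are numbered as in [3]. The constraint qualification in A3 is an addition.

**Assumption A1** $\lim_{k\to\infty}f_k(x)=f(x)$ *for all* $x\in\Omega$.

**Assumption A2** $f_k(x)\ge f(x)$ *for all* $x\in\Omega$ *and* $k\in\mathbb N$.

**Assumption A3** *The functions $h$ and $g$ are $C^1$. At each $x\in\Omega$, the gradients $\nabla h_i(x)$ are linearly independent, and there is $e$ such that $\nabla h(x)^Te=0$ and $\nabla g_i(x)^Te<0$ whenever $g_i(x)=0$.*

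**Assumption A4** *The functions $f_k:\mathbb R^n\to\mathbb R$ are $C^1$.*

Assumption A3 is in force throughout. It holds trivially if there are no constraints.

We call $x\in\mathbb R^n$ an *$\varepsilon$-KKT point* of a $C^1$ function $u$ if there are $\lambda\in\mathbb R^m$ and $\mu\in\mathbb R^p_+$ such that

$$\|\nabla u(x)+\nabla h(x)\lambda+\nabla g(x)\mu\|\le\varepsilon,\quad \|h(x)\|\le\varepsilon,\quad \|g(x)_+\|\le\varepsilon,$$

and $\min\{\mu_i,-g_i(x)\}\le\varepsilon$ for all $i$. Under A3, local minimizers of $u$ are KKT points, and so are limits of $\varepsilon$-KKT points of $u$ with $\varepsilon\to0$ [1].

We fix arbitrary tolerances $\varepsilon_k\ge0$ with $\varepsilon_k\to0$. With geometric tolerances, the following scheme is Algorithm 3.1 of [3] with final tolerance zero.

**Algorithm 2.1.** Initialize $k\leftarrow1$.

**Step 1.** Find an $\varepsilon_k$-KKT point $x^k$ of $f_k$.

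**Step 2.** Set $k\leftarrow k+1$ and go to Step 1.

The *limit set* $L$ of $\{f_k\}$ consists of the points $x$ such that every neighborhood of $x$ contains an $\varepsilon_k$-KKT point of $f_k$ for infinitely many $k$. It is a closed subset of $\Omega$. It contains the limit points of every run, whatever solver is used at Step 1.

Let $M$ be the set where $h=0$ and $\nabla h$ has full rank. It is a $C^1$ manifold of dimension $d=n-m$ that contains $\Omega$. Its subset

$$N=\{x\in\Omega\mid g(x)<0\}$$

is open in $M$. In a chart of $M$ whose last coordinate direction is the vector $e$ of A3, the active constraints describe $\Omega$ as the epigraph of a continuous function and $N$ as its strict epigraph. Therefore $N$ is dense in $\Omega$, and each point of $\Omega$ has arbitrarily small neighborhoods $B$, open in $\Omega$, with $B\cap N$ connected. We call such sets *basic*.

We give $M$ a compatible $C^\infty$ structure [11, Ch. 2]. A $C^1$ function on $M$ agrees near $\Omega$ with the restriction of a $C^1$ function on $\mathbb R^n$. Its KKT points do not depend on the extension, and those in $N$ are its critical points in $N$.

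We use the following standard facts on smooth manifolds [11,15].

- **(T1)** Continuous functions can be approximated uniformly by Morse functions, whose critical sets are closed and discrete. For $C^1$ functions, the first derivatives can be approximated as well.
- **(T2)** In a connected manifold, any point can be sent to any other by a diffeomorphism with compact support.
- **(T3)** In dimension at least three, removing finitely many smooth arcs does not disconnect a connected open set. Finitely many paths with distinct initial points can be approximated by disjoint smooth embedded arcs with the same initial points. These arcs can be made to avoid finitely many given smooth paths that miss those points.
- **(T4)** In a connected oriented manifold of dimension $n\ge2$, consider two lists of the same finite length, each consisting of orientation-preserving embeddings of the closed $n$-cube with disjoint images. Then a diffeomorphism with compact support carries the first list to the second.

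**Lemma 2.1** *Let $d\ge2$. Let $C\subseteq N$ be closed and discrete, $O\subseteq N$ open, and $A\subseteq N$ closed. Let $C_0\subseteq C\cap O$ be finite, and assume that no component of $O$ that meets $C_0$ is contained in $A$. Then there is a diffeomorphism, with compact support in $O$ and preserving each component of $O$, that fixes $C\setminus C_0$ and sends $C_0$ outside $A$.*

*Proof* Take $z\in C_0$ and remove $C\setminus\{z\}$ from its component. The remaining open set is connected and contains a point outside $A$. Move $z$ to that point by (T2), update $C$, and repeat for the other points of $C_0$. □

Given a closed set $S\subseteq\Omega$, we define

$$K_\nu=\{x\in\Omega\mid \|x\|\le\nu,\ \operatorname{dist}(x,S)\ge1/\nu\},\qquad \nu\in\mathbb N.$$

**Lemma 2.2** *Assume that $C^1$ functions $u_\nu$ converge pointwise to $f$ on $\Omega$ and that $u_\nu$ has no KKT point in $K_\nu$. Then some sequence satisfying A1 and A4 has limit set $S$, and each point of $S$ is a limit of KKT points of that sequence. If $u_\nu\ge f$ on $\Omega$ for all $\nu$, the sequence also satisfies A2.*

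*Proof* Choose a finite $1/\nu$-net in $\{x\in S\mid\|x\|\le\nu\}$. Modify $u_\nu$ by less than $1/\nu$, in balls of radius less than $1/\nu$ around these points, so that it is constant near each of them. Then add $1/\nu$. The points of the net are now KKT points, and there is still none in $K_\nu$.

By compactness, there is $\eta_\nu>0$ such that no $x\in\mathbb R^n$ with $\|x\|\le\nu$ and $\operatorname{dist}(x,S)\ge1/\nu$ is an $\eta_\nu$-KKT point of $u_\nu$. Choose $k_1<k_2<\cdots$ with $\varepsilon_k\le\eta_\nu$ for all $k\ge k_\nu$. Define $f_k=u_\nu$ for $k_\nu\le k<k_{\nu+1}$, and $f_k=u_1$ for $k<k_1$. □

## 3 Approximations from above

Assumptions A1, A2, and A4 imply that $f=\inf_kf_k$ is upper semicontinuous on $\Omega$. For such a function, we define a *well* to be a bounded component of a set $\{x\in\Omega\mid f(x)<c\}$ with $c\in\mathbb R$. Wells are open in $\Omega$, because $\Omega$ is locally connected.

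**Theorem 3.1** *Assume that A3 holds, that $n-m\ge3$, and that $f$ is upper semicontinuous on $\Omega$. A closed set $S\subseteq\Omega$ is the limit set of a sequence satisfying A1, A2, and A4 if and only if it meets the closure of every well.*

In the proof, unwanted stationary points are carried towards $S$, or towards infinity, through thin channels on which the approximation is almost constant. Lemma 3.1 performs the transport and Lemma 3.2 builds the channels. Lemma 3.3 places them so that convergence is not lost at any point.

**Lemma 3.1** *Let $d\ge2$ and $\delta>0$. Let $K\subseteq\Omega$ be compact and $v:\Omega\to\mathbb R$ continuous. Assume that every point of $K\cap N$ is joined to $N\setminus K$ by a path in $N$ on which $v$ has oscillation at most $\delta$. Then there is a $C^1$ function $u$, with $|u-v|\le9\delta$ on $\Omega$, that has no KKT point in $K$.*

*Proof* We first exclude KKT points with active inequalities. By A3 and compactness, there is $a>0$ with the following property. At each $x\in K\setminus N$, some unit vector $e$ tangent to $M$ satisfies $\nabla g_i(x)^Te\le-a$ for all $i$ with $g_i(x)\ge-a$. The function

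$$b_\eta=\eta\sum_{i=1}^p\exp(g_i/\eta^2)$$

lies between $0$ and $p\eta$ on $\Omega$. Its derivative at $x$ along $e$ is at most $-a/\eta+o(1)$ as $\eta\downarrow0$, uniformly in $x\in K\setminus N$.

Add $b_\eta$, with $\eta$ small, to a smooth approximation of a continuous extension of $v$ to $M$, and apply (T1). We obtain a Morse function $u_0$ on $M$ with $|u_0-v|\le\delta$ on $\Omega$ and with negative derivative along each of these vectors $e$. Hence $u_0$ has no KKT point in $K\setminus N$. If $C$ is its critical set, then $C\cap K$ is a finite subset of $N$.

Define

$$O_1=\{x\in N\mid v(x)\notin4\delta\mathbb Z\},\qquad O_2=\{x\in N\mid v(x)-2\delta\notin4\delta\mathbb Z\}.$$

Each path in the hypothesis lies in $O_1$ or in $O_2$. Split $C\cap K$ into $C_1$ and $C_2$ accordingly. Apply Lemma 2.1 with $A=K\cap N$, first to $C_1$ in $O_1$ and then to $C_2$ in $O_2$.

The composition $\Phi$ of the two diffeomorphisms has compact support in $N$ and satisfies $\Phi(C)\cap K=\emptyset$. Since $v$ has oscillation at most $4\delta$ on each component of $O_1$ or $O_2$, we have $|v\circ\Phi-v|\le8\delta$. Thus $u=u_0\circ\Phi^{-1}$ has the required properties. □

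**Lemma 3.2** *Let $d\ge3$ and $\delta>0$. Let $K\subseteq\Omega$ be compact and $\varphi:\Omega\to\mathbb R$ continuous. Let $B_i$ be finitely many basic sets that cover $K$, on each of which $\varphi$ has oscillation at most $\delta$. Let $\beta_i\subseteq N$ be disjoint smooth embedded arcs, with $\beta_i$ going from $x_i\in B_i$ to a point outside $K$. Put $c_i=\varphi(x_i)$.*

*Then there are disjoint, arbitrarily small neighborhoods $T_i\subseteq N$ of the arcs and a continuous $v:\Omega\to\mathbb R$ such that:*

1. *$v=\varphi$ outside the sets $T_i$, and $v$ lies between $\varphi$ and $c_i$ on $T_i$;*
2. *every point of $K\cap N$ is joined to $N\setminus K$ by a path in $N$ on which $v$ has oscillation at most $8\delta$.*

*Proof* Near $\beta_i$, choose coordinates in which $\beta_i=[0,1]\times\{0\}\subset\mathbb R^d$ and $x_i=0$. Let $\pi$ be the nearest-point projection onto this segment. Put $t(x)=\|x-\pi(x)\|/\varrho$ and $T_i=\{t\le1\}$. Take $\varrho$ so small that the tubes $T_i$ are disjoint and $|\varphi-\varphi\circ\pi|\le\delta$ on them. Define

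$$v=c_i+t\,(\varphi-c_i)\quad\text{on }T_i,$$

and $v=\varphi$ elsewhere. This gives item 1. On $T_i$, the function $v$ is within $\delta$ of $\hat v=c_i+t\,(\varphi\circ\pi-c_i)$.

*Paths starting in a tube.* Let $x\in T_i$ and $\pi(x)=(s_0,0)$. Put $a(s)=\varphi(s,0)-c_i$ and $b=t(x)a(s_0)$.

If $b=0$, go straight to $\pi(x)$ and follow $\beta_i$ to its end outside $K$.

If $b\ne0$, first rotate $x$ about $\pi(x)$, keeping $\pi$ and $t$ fixed, until $x-\pi(x)$ is orthogonal to the segment. This is needed only at the two ends of the tube. Then keep this normal direction and decrease $s$, with $t=b/a(s)$, until $a(s)=b$ for the first time. This happens because $a(s_0)/b\ge1$ and $a(0)=0$. The path ends on $\partial T_i$.

In both cases $\hat v$ is constant on the path, so $v$ has oscillation at most $2\delta$.

*Paths starting outside the interiors of the tubes.* Let $y\in K\cap N$ be such a point, with $y\in B_l$. By (T3), there is a path from $y$ to $x_l$ in $B_l\cap N$ that avoids the arcs $\beta_i$ with $i\ne l$. Stop it at its first point $z$ in $T_l$. Push the parts that lie in other tubes to their boundaries by the map

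$$x\mapsto\pi(x)+\frac{x-\pi(x)}{t(x)}.$$

This changes $\varphi$ by at most $2\delta$. On the resulting path, $v=\varphi$ and $|v-c_l|\le3\delta$. Continue straight from $z$ to $\pi(z)$, and then along $\beta_l$ to its end. The bound $|v-c_l|\le3\delta$ persists, so the oscillation is at most $6\delta$.

Concatenating the two types of paths, when necessary, proves item 2. □

If channels of a fixed height above $f$ became dense as $\nu\to\infty$, Baire's theorem would contradict A1. The next lemma prevents this by making the channels share their routes.

**Lemma 3.3** *There are smooth paths $\alpha_1,\alpha_2,\dots$ in $N$ and, for each $y\in\Omega$ and $r\in(0,1]$, a finite union $\Gamma(y,r)$ of these paths, with the following property.*

*Let $V\subseteq\Omega\setminus S$ be open in $\Omega$, let $x\in V\cap N$, and assume that the component of $V$ containing $x$ is not contained in $K_{2\nu}$. Then there is a path $\gamma$ in $V\cap N$, from $x$ to a point outside $K_\nu$, such that*

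$$\gamma\cap\mathbb B(y,r/2)\subseteq\Gamma(y,r)\quad\text{whenever } 1/\nu\le r\le1\text{ and }\Omega\cap\mathbb B(y,r)\subseteq V\setminus\{x\}. \tag{2}$$

*Proof* For each $j\in\mathbb N$, fix a locally finite cover of $\Omega$ by basic sets of diameter at most $2^{-j}$, called sets of generation $j$. Mark a point of $N$ in each of them. For every two intersecting sets $B,B'$, of any generations, fix a smooth path in $(B\cup B')\cap N$ between their marked points. These are the paths $\alpha_q$.

Let $\Gamma(y,r)$ be the union of the paths for which both $B$ and $B'$ meet $\mathbb B(y,1)$ and have generations $j$ with $2^{-j}>r/40$. This is a finite union.

Given $V$, $x$, and $\nu$, consider the $1$-Lipschitz function

$$\rho(z)=\min\{1,\ \operatorname{dist}(z,\Omega\setminus V),\ \|z-x\|+1/\nu\}.$$

For $z\in V$, choose a set $B_z\ni z$ whose generation $j$ satisfies $\rho(z)/8<2^{-j}\le\rho(z)/4$. Then $B_z\subseteq V$.

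Take $x'\notin K_{2\nu}$ in the component of $x$. Since $\rho(x')\le\min\{1,\operatorname{dist}(x',S)\}$, the set $B_{x'}$ misses $K_\nu$. By connectedness, there is a finite chain of sets $B_z$ from $B_x$ to $B_{x'}$ in which consecutive members intersect. Let $\gamma$ go within $B_x\cap N$ from $x$ to the marked point of $B_x$, and then follow the fixed paths along the chain.

Let $y$ and $r$ be as in (2), so that $\rho(y)\ge r$. The initial piece of $\gamma$ stays within $1/(4\nu)$ of $x$, and so misses $\mathbb B(y,r/2)$.

Suppose that the fixed path of a consecutive pair $B_z,B_{z'}$ meets that ball. Then one of the two sets, say $B_z$, meets it too. The Lipschitz property gives $\rho(z)\ge r/2-\rho(z)/4$, so $\rho(z)\ge2r/5$. Since $\|z-z'\|\le(\rho(z)+\rho(z'))/4$, it also gives $\rho(z')\ge3\rho(z)/5$. Thus both generations satisfy $2^{-j}>r/40$. Both sets meet $\mathbb B(y,1)$, so the path is part of $\Gamma(y,r)$. □

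*Proof of Theorem 3.1* *Necessity.* Let $W$ be a well at level $c$ and let $x\in W$. On $\overline W\setminus W$ we have $f_k\ge f\ge c$, whereas $f_k(x)<c$ for large $k$. Therefore the minimum of $f_k$ on $\overline W$ is attained in $W$, at a KKT point. By compactness, $L$ meets $\overline W$.

*Sufficiency.* Since $f$ is upper semicontinuous, there are continuous functions $\varphi_\nu>f$ on $\Omega$ that decrease pointwise to $f$.

Fix $\nu$. Cover $K_\nu$ by finitely many basic sets $B_i$, disjoint from $S$, on which $\varphi_\nu$ has oscillation at most $1/\nu$. Choose distinct points $x_i\in B_i\cap N$ outside $\alpha_1,\dots,\alpha_\nu$, and put

$$c_i=\varphi_\nu(x_i),\qquad V_i=\{x\in\Omega\setminus S\mid f(x)<c_i\}.$$

The component of $V_i$ containing $x_i$ is not contained in $K_{2\nu}$. Otherwise its closure would be compact and disjoint from $S$. It would then be both open and closed in $\{x\in\Omega\mid f(x)<c_i\}$, and hence a well whose closure misses $S$.

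Let $\gamma_i$ be the path given by Lemma 3.3 for $V_i$ and $x_i$. By (T3), approximate these paths by disjoint smooth embedded arcs $\beta_i$, from $x_i$ to points outside $K_\nu$, that avoid $\alpha_1,\dots,\alpha_\nu$. Apply Lemma 3.2 to $\varphi_\nu$. With close enough arcs and thin enough tubes, we have

$$T_i\subseteq V_i,\qquad T_i\cap(\alpha_1\cup\dots\cup\alpha_\nu)=\emptyset,\qquad \operatorname{dist}(x,\gamma_i)<1/\nu\ \text{ for all }x\in T_i. \tag{3}$$

The resulting function $v_\nu$ satisfies $v_\nu>f$ on $\Omega$. Apply Lemma 3.1 with $\delta=8/\nu$ and add the constant $72/\nu$. We obtain a $C^1$ function $u_\nu$, without KKT points in $K_\nu$, such that

$$f<v_\nu\le u_\nu\le v_\nu+144/\nu\quad\text{on }\Omega.$$

By Lemma 2.2, it remains to show that $v_\nu(y)\to f(y)$ for every $y\in\Omega$.

If $y$ belongs to $S$ or to some $\alpha_q$, then by (3) it lies in no tube for large $\nu$. Hence $v_\nu(y)=\varphi_\nu(y)\to f(y)$.

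Otherwise, let $c>f(y)$. Choose $\nu_0$ and $r\in(0,1]$ such that $\mathbb B(y,r)$ misses $S$ and $\varphi_{\nu_0}<c$ on $\Omega\cap\mathbb B(y,r)$. Let $\nu\ge\max\{\nu_0,1/r\}$, and consider an index $i$ with $c_i\ge c$. Then $\Omega\cap\mathbb B(y,r)\subseteq V_i\setminus\{x_i\}$. By (2),

$$\operatorname{dist}(y,\gamma_i)\ge\min\{r/2,\ \operatorname{dist}(y,\Gamma(y,r))\}>0.$$

This bound depends on neither $\nu$ nor $i$. Thus, by (3), for large $\nu$ the point $y$ can belong only to a tube with $c_i<c$. Hence $f(y)<v_\nu(y)<c$ for large $\nu$. Since $c>f(y)$ was arbitrary, the proof is complete. □

**Corollary 3.1** *Assume that A3 holds, that $n-m\ge3$, and that $f$ is continuous on $\Omega$. For sequences satisfying A1, A2, and A4, the following statements hold.*

1. *The closure of the set of local minimizers of (1) is a possible limit set.*
2. *If there are finitely many local minimizers, the possible limit sets are exactly the closed subsets of $\Omega$ that contain all of them.*
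3. *If $f$ and $\Omega$ are semialgebraic, some finite set of local minimizers is a possible limit set.*

*Proof* The minimum of $f$ on the closure of a well is attained in the well, at a local minimizer. This proves item 1 and the sufficiency in item 2. If there are finitely many local minimizers, each is strict and so lies in wells of arbitrarily small diameter. This proves the necessity.

In item 3, the set of local minimum values is countable and semialgebraic, hence finite. The corresponding level sets in $\Omega$ have finitely many components [4]. Choose a point in each of these components that consists entirely of local minimizers. Every well contains such a component, namely the one through a minimizer of $f$ on the well. □

**Remark** Theorem 3.2 of [3] does not tie the tolerance to $k$. It concerns the union $L^*$ of the limit sets of a fixed sequence $\{f_k\}$ over all choices of $\varepsilon_k\to0$, and shows that $L^*$ contains every local minimizer. Theorem 3.1 concerns the possibly smaller set $L$ associated with given tolerances.

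## 4 Arbitrary pointwise approximations

In this section $\Omega=\mathbb R^n$ and $n\ge2$. A sequence satisfying A1 and A4 exists if and only if $f$ is of Baire class one, that is, a pointwise limit of continuous functions. By a theorem of Lebesgue [12, §31], this happens if and only if, for each $\delta>0$, the space is covered by countably many compact sets on which $f$ has oscillation at most $\delta$. The absence of stationary points corresponds to one further requirement on these sets.

A compact set is called *full* if its complement is connected. Closed balls and finite intersections of full sets are full. We define the closed set $E(f)$ through its complement: $x\notin E(f)$ if some neighborhood of $x$ can be covered, for each $\delta>0$, by countably many full sets on which $f$ has oscillation at most $\delta$.

**Theorem 4.1** *Let $\Omega=\mathbb R^n$, $n\ge2$, and let $f$ be of Baire class one. A closed set $S$ is the limit set of a sequence satisfying A1 and A4 if and only if $E(f)\subseteq S$.*

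**Lemma 4.1** *Let $C_1,\dots,C_r$ be full, and let $D_i\subseteq C_i$ be disjoint compact sets. Then there are disjoint compact sets $F_i\subseteq C_i$ whose union is full and contains every $D_i$.*

*Proof* Let $O$ be the unbounded component of $\mathbb R^n\setminus\bigcup D_i$. The set $F=\mathbb R^n\setminus O$ is full, and $\partial F\subseteq\bigcup D_i\subseteq F$.

Let $G$ be the open $\eta$-neighborhood of $F$, with $\eta$ small. Each point of $G\cap O$ is within $\eta$ of exactly one $D_i$, and the index $i$ defines a locally constant function $\iota$ on $G\cap O$. We have $G\cup O=\mathbb R^n$, the set $O$ is connected, and $H^1(\mathbb R^n;\mathbb Z)=0$. By the Mayer–Vietoris sequence, $\iota$ extends to a locally constant integer function on $G$.

The compact sets $F_i=F\cap\iota^{-1}(i)$ partition $F$. A point of $\partial F_i$ belongs to $\partial F$, hence to some $D_l$, and the nearby points of $O$ show that $l=i$. Thus only the indices $1,\dots,r$ occur, and $\partial F_i\subseteq C_i$. The complement of $C_i$ is connected, unbounded, and disjoint from $\partial F_i$. It is therefore disjoint from $F_i$. □

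*Proof of Theorem 4.1* *Necessity.* Let $x\notin L$. There are a closed ball $B$ centered at $x$ and an index $k_0$ such that $f_k$ has no critical point in $B$ for $k\ge k_0$. Given $\delta>0$, the compact sets

$$C_{q,i}=\{z\in B\mid |f_k(z)-q|\le\delta/2\text{ for all }k\ge i\},\qquad q\in\mathbb Q,\ i\ge k_0,$$

cover $B$, and $f$ has oscillation at most $\delta$ on each of them.

Suppose that the complement of $C_{q,i}$ has a bounded component. This component lies in $B$, and its boundary lies in $C_{q,i}$. For some $k\ge i$, we have $|f_k-q|>\delta/2$ at one of its points. Then $f_k$ has a local extremum in it, which is impossible. Thus the sets $C_{q,i}$ are full and $x\notin E(f)$.

*Sufficiency.* Put $U=\mathbb R^n\setminus S$, and let smooth functions $\varphi_\nu$ converge pointwise to $f$. Fix $j\in\mathbb N$. Intersecting local covers with countably many closed balls, we cover $U$ by full sets $C_1,C_2,\dots\subseteq U$ on which $f$ has oscillation at most $2^{-j}$. For each $\nu$, apply Lemma 4.1 to

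$$D_i=\{x\in C_i\mid\operatorname{dist}(x,C_1\cup\dots\cup C_{i-1})\ge1/\nu\},\qquad i\le\nu.$$

We obtain a full set $F^{j,\nu}\subseteq U$ and a locally constant function $a_{j,\nu}$ on a neighborhood of it, with $|a_{j,\nu}-f|\le2^{-j}$ on $F^{j,\nu}$. Each point of $U$ lies in $F^{j,\nu}$ for all large $\nu$.

Now fix $\nu$. For $1\le j\le\nu$, write $a_j=a_{j,\nu}$ and $A_j=F^{1,\nu}\cap\dots\cap F^{j,\nu}$. These sets are full and nested.

Put $H_0=U$ and $w_0=\varphi_\nu$. Successively choose smooth functions $\chi_j:\mathbb R^n\to[0,1]$ with compact support in $H_{j-1}$ and equal to $1$ on an open neighborhood $H_j$ of $A_j$. Take the support so close to $A_j$ that $a_j$ is defined there and, for $j\ge2$, $|a_j-a_{j-1}|\le3\cdot2^{-j}$ there. Define

$$w_j=(1-\chi_j)w_{j-1}+\chi_ja_j.$$

Then $w_j=a_j$ on $H_j$, and $|w_j-w_{j-1}|\le3\cdot2^{-j}$ for $j\ge2$. Let $w$ be a Morse function within $1/\nu$ of $w_\nu$. For $1\le j\le\nu$, it satisfies

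$$|w-a_j|\le3\cdot2^{-j}+1/\nu\ \text{ on }H_j,\qquad |w-\varphi_\nu|\le1/\nu\ \text{ on }S. \tag{4}$$

Put $A_0=K_\nu\cup A_1$ and $A_{\nu+1}=\emptyset$. For $0\le j\le\nu$, no component of $H_j\setminus A_{j+1}$ is contained in $A_j$. Indeed, a point of $A_j\setminus A_{j+1}$ can be joined to infinity outside the full set $A_{j+1}$, and such a path leaves $A_j$ before it leaves $H_j$.

For $j=\nu,\nu-1,\dots,0$, use Lemma 2.1 to move the current images of the critical points of $w$ out of $A_j$, by a diffeomorphism $\Phi_j$ supported in $H_j\setminus A_{j+1}$. Then

$$u_\nu=w\circ\Phi_\nu^{-1}\circ\dots\circ\Phi_0^{-1}$$

has no critical point in $K_\nu$.

Every $\Phi_i$ fixes $S$, so $u_\nu\to f$ on $S$. A point $x\in A_j$, with $j\ge1$, is fixed by $\Phi_0,\dots,\Phi_{j-1}$. The remaining diffeomorphisms keep it in its component of $H_j$, where $a_j$ is constant. By (4),

$$|u_\nu(x)-f(x)|\le4\cdot2^{-j}+1/\nu.$$

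For fixed $x\in U$ and $j$, this applies to all large $\nu$. Thus $u_\nu\to f$ everywhere, and Lemma 2.2 concludes the proof. □

For the functions that appear in applications, the dependence on the tolerances can be removed. We call $f$ *piecewise continuous* if $\mathbb R^n$ is a finite or countable disjoint union of $C^\infty$ submanifolds $X_i$, each diffeomorphic to a cube $(-1,1)^{d_i}$ with $0\le d_i\le n$, and $f$ is continuous on each $X_i$. Continuous functions and semialgebraic functions [4, Sect. 2.9] are piecewise continuous.

**Theorem 4.2** *Let $n\ge2$, $\sigma>0$, and let $f:\mathbb R^n\to\mathbb R$ be piecewise continuous. Then there are $C^\infty$ functions $u_\nu$ that converge to $f$ at every point and satisfy $\|\nabla u_\nu\|\ge\sigma$ on $\mathbb R^n$.*

*Consequently, in the unconstrained case, for every closed set $S$ there is a single sequence satisfying A1 and A4 whose limit set is $S$ for all tolerances $\varepsilon_k\to0$.*

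Let $I=[-1,1]^n$, and write points as $(y,s)\in\mathbb R^{n-1}\times\mathbb R$. Segments on which $y$ is constant are called vertical. The next lemma folds the plane $s=0$ so that most points are reached from it by short curves.

**Lemma 4.2** *There is $\Lambda>0$ such that, for every $\nu\ge2$, some diffeomorphism $\Psi$ of $I$, equal to the identity near $\partial I$, has the following property. If $1\le j\le\nu$ and every coordinate of $\Psi(y,s)$ is at distance at least $\nu^{-2}$ from $2^{1-j}\mathbb Z$, then the curve $\Psi(y,\cdot)$ between $0$ and $s$ has length at most $\Lambda2^{-j}$.*

*Proof* Let $q_1,\dots,q_{2^n}$ be the points $(\pm\frac12,\dots,\pm\frac12)$. Choose disjoint closed cubes $R_1,\dots,R_{2^n}$ in the interior of $I$, parallel to the axes and centered on the plane $s=0$. By (T4), there is a diffeomorphism $\Xi$ of $I$, equal to the identity near $\partial I$, that maps each $R_i$ onto $q_i+I/4$ by a translation and a positive dilation.

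Put $\theta=(1-\nu^{-2})/2$, and choose an even integer $l$ with $\theta n^{1/l}<1/2$. Choose a smooth function $\kappa$ with $0<\kappa'\le2$ such that $\kappa(t)=4\theta t$ for $t\le n^{1/l}/4$ and $\kappa(t)=t$ for $t\ge t_0$, for some $t_0<1/2$. On each cube $q_i+I/2$, define

$$\Theta(q_i+z)=q_i+\kappa(\|z\|_l)\,z/\|z\|_l.$$

This gives a diffeomorphism of $I$, equal to the identity near $\partial I$, that dilates $q_i+I/4$ onto $Q_i=q_i+\theta I$. Its derivative has norm at most $4$ with respect to $\|\cdot\|_l$, and hence Euclidean norm at most $4\sqrt n$. Thus $\Psi_1=\Theta\circ\Xi$ has a Lipschitz constant $\Lambda_0\ge1$ independent of $\nu$.

Define $\Psi_{j+1}$ to be $\Psi_1$ outside the cubes $R_i$, and the rescaled copy of $\Psi_j$ from $R_i$ onto $Q_i$ on each of them. A vertical segment meets at most one $R_i$. The maximal length $\ell_j$ of the image of a vertical segment under $\Psi_j$ therefore satisfies

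$$\ell_1\le2\Lambda_0,\qquad \ell_{j+1}\le2\Lambda_0+\ell_j/2.$$

Hence $\ell_j\le4\Lambda_0$ for all $j$.

Take $\Psi=\Psi_\nu$. The $j$-fold compositions of the maps $z\mapsto q_i+\theta z$ send $I$ onto cubes whose faces are within $\nu^{-2}$ of those of the dyadic cubes of side $2^{1-j}$. So the point $\Psi(y,s)$ in the statement lies in one of these cubes. The preimage of this cube is a cube centered on the plane $s=0$. On it, $\Psi$ is a copy of $\Psi_{\nu-j}$ with image scaled by $\theta^j\le2^{-j}$, where $\Psi_0$ is the identity. The assertion follows with $\Lambda=4\Lambda_0$. □

*Proof of Theorem 4.2* The normal bundle of $X_i$ is trivial. A tubular neighborhood therefore gives an orientation-preserving open embedding

$$\psi_i:(-1,1)^{d_i}\times\mathbb R^{n-d_i}\to\mathbb R^n$$

such that $\psi_i(\cdot,0)$ parametrizes $X_i$.

Fix $\nu\ge2$. Split $z\in I$ as $(z',z'')\in\mathbb R^{d_i}\times\mathbb R^{n-d_i}$, and let $\mathbf 1$ denote a vector of ones. Define

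$$J_i(z)=\left(\frac{\nu z'+\mathbf 1/3}{\nu+1},\ \tau\,(z''-\mathbf 1/3)\right),\qquad G_i(z)=f\left(\psi_i\left(\frac{\nu z'+\mathbf 1/3}{\nu+1},\,0\right)\right).$$

The functions $G_i$ are continuous on $I$. Choose $\tau\in(0,1]$ so small that the sets $\psi_i(J_i(I))$, $i\le\nu$, are disjoint. This is possible because they shrink to disjoint compact subsets of the $X_i$ as $\tau\to0$.

Let $\Psi$ be as in Lemma 4.2 and let $e_1$ be the first coordinate vector. By (T4), there is a diffeomorphism $\Phi$ of $\mathbb R^n$ with

$$\Phi(z+3ie_1)=\psi_i(J_i(\Psi(z)))\quad\text{for }z\in I,\ i\le\nu.$$

Choose a smooth $b:\mathbb R^{n-1}\to\mathbb R$ such that

$$|b(y+3ie_1)-G_i(\Psi(y,0))|\le1/\nu\quad\text{for }y\in[-1,1]^{n-1},\ i\le\nu.$$

Define $u_\nu$ by

$$u_\nu(\Phi(y,s))=b(y)+\sigma\int_0^s\|\partial_t\Phi(y,t)\|\,dt. \tag{5}$$

Differentiation with respect to $s$ gives $\nabla u_\nu^T\partial_s\Phi=\sigma\|\partial_s\Phi\|$. Hence $\|\nabla u_\nu\|\ge\sigma$ everywhere.

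To prove convergence, fix $x=\psi_i(\xi,0)$. For large $\nu$, we have $x=\psi_i(J_i(z_\nu))$, where

$$z_\nu=\left(\xi+\frac{\xi-\mathbf 1/3}{\nu},\ \mathbf 1/3\right)\in I.$$

The number $1/3$ is not dyadic. Thus, for each fixed $j$, every coordinate of $z_\nu$ is at distance at least $\nu^{-2}$ from $2^{1-j}\mathbb Z$ when $\nu$ is large. Write $z_\nu=\Psi(y_\nu,s_\nu)$. By Lemma 4.2, the length of the curve $\Psi(y_\nu,\cdot)$ between $0$ and $s_\nu$ tends to zero.

The map $J_i$ is $1$-Lipschitz, and $\psi_i$ is Lipschitz near the fixed point $(\xi,0)$. So the integral in (5) that corresponds to $x$ tends to zero. Moreover, $G_i(\Psi(y_\nu,0))\to f(x)$, because $f$ is continuous on $X_i$. Therefore $u_\nu(x)\to f(x)$.

Finally, given $S$, modify $u_\nu$ as in the first paragraph of the proof of Lemma 2.2. Every point of $S$ is then a limit of critical points, while $\|\nabla u_\nu(x)\|\ge\sigma$ whenever $\operatorname{dist}(x,S)\ge1/\nu$. □

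## 5 Examples

### 5.1 Theorem 3.1 fails in dimensions one and two

On the line, $f(x)=-x^2$ has no wells. However, A1 forces $f_k$ to have a local maximizer in $(-1,1)$ for large $k$.

In the plane we use a different obstruction. In the annulus $[1,2]\times(\mathbb R/4\mathbb Z)$, define a *wall* $W$ and a *gate* $G$ by

$$W=(\{1\}\times[0,3])\cup([1,2]\times\{0\})\cup(\{2\}\times[1,4]),\qquad G=[1,2]\times[-1,1].$$

The wall is an arc. A path across the annulus that avoids $W$ crosses the rectangle $[1,2]\times[1,3]$ in the direction of the second coordinate. A path across the annulus that avoids $G$ crosses it in the direction of the first. Hence any two such paths meet.

Let $D$ be the open unit disc, let $[a,b]\subset D$ be a nondegenerate segment, and let $U_1,U_2,\dots$ be a base of nonempty open subsets of $D$. We construct disjoint polygonal arcs $W_j\subset D\setminus[a,b]$ by induction.

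Finitely many disjoint arcs do not disconnect $D$. So $[a,b]$ can be prolonged, avoiding $W_1,\dots,W_{j-1}$, to a simple polygonal arc that ends in $U_j$. Surround this arc by a thin polygonal annulus in $D$ that misses the previous walls, parametrized so that its gate lies in $U_j$. Let $W_j$ be its wall. Define

$$f(x)=\begin{cases}1,&\text{if }x=b,\\ 1/(j+3),&\text{if }x\in W_j,\\ 0,&\text{otherwise.}\end{cases}$$

For $c>0$, the set $\{f\ge c\}$ consists of finitely many disjoint arcs and at most one further point. Therefore $f$ is upper semicontinuous on $\mathbb R^2$ and has no wells. Nevertheless, the limit set of every sequence satisfying A1, A2, and A4 meets $\overline D$.

Suppose otherwise. Then, for large $k$, the function $f_k$ has no critical point in $\overline D$. Consequently, no component of $\{f_k<c\}$ or of $\{f_k>c\}$ is contained in $\overline D$.

Fix $j$. For large $k$, there is a path from $a$ to $\partial D$ on which $f_k<1/(j+3)$, and it avoids $W_j$ by A2. There is also a path from $b$ to $\partial D$ on which $f_k>1/2$. The two paths are disjoint, so the second one meets the gate in $U_j$.

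It follows that, for every $i$, the open set $\bigcup_{k\ge i}\{f_k>1/2\}$ is dense in $D$. By Baire's theorem, some $x\ne b$ satisfies $f_k(x)>1/2$ for infinitely many $k$. Since $f(x)\le1/4$, this contradicts A1.

### 5.2 The set $E(f)$ may be nonempty

Let $P\subset\mathbb R^2$ be the Sierpiński carpet. Let $f=0$ on $P$ and $f=1$ elsewhere. This function is lower semicontinuous, hence of Baire class one. It is locally constant outside $P$, so $E(f)\subseteq P$.

Suppose that a neighborhood of a point of $P$ is covered by countably many full sets on which $f$ has oscillation less than $1$. By Baire's theorem, one of them contains a nonempty relatively open subset of $P$. It then contains the boundary of a removed square and, being full, the square itself. So $f$ has oscillation $1$ on it, a contradiction.

Thus $E(f)=P$. Every global minimizer of $f$ belongs to the limit set of every sequence satisfying A1 and A4. In particular, Theorem 4.2 does not extend to all functions of Baire class one.

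## 6 Conclusions

For prescribed vanishing tolerances, we have characterized the limit sets of the pointwise approximation method in two settings. With approximations from above, on Mangasarian–Fromovitz feasible sets of dimension at least three, only the wells of the objective function restrict the limit set. With arbitrary approximations of unconstrained problems in two or more variables, only the set $E(f)$ restricts it, and for piecewise continuous functions there is no restriction.

The approximations use global information about $f$, so they do not provide an efficient algorithm. Three questions are not settled here: the description of the limit sets under A2 in dimension two, the description under A2 of the sets $L^*$ obtained when the tolerance is not tied to $k$, and the extension of Sect. 4 to constrained problems.
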